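\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of linear convergence for the Jacobi-Proximal Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Choi and Choi (arXiv:2503.18601) states that the Jacobi-Proximal ADMM converges linearly, for any number of blocks, when the costs are smooth and strongly convex. We give a simpler proof, with the same Lyapunov function and the same contraction factor. We write one iteration as the action of a matrix of norm at most one. Taking norms shows that the squared weighted distance to the KKT point drops by at least the squared stationarity residual of the new iterate. Linear convergence then follows from the triangle inequality.
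\end{abstract}

\section{Introduction}\label{sec-1}
Let $N\ge2$, $A_i\in\mathbb{R}^{m\times n_i}$ and $c\in\mathbb{R}^m$, and let $f_i$ be a convex function on $\mathbb{R}^{n_i}$ for $1\le i\le N$. Our subject is the separable problem
\begin{equation}\label{eq-problem}
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^N A_ix_i=c .
\end{equation}
Minimizing its augmented Lagrangian over each block in parallel gives the Jacobi ADMM, which can diverge \cite{HHY}. He, Xu and Yuan \cite{HXY} and Deng, Lai, Peng and Yin \cite{DLPY} restored convergence with proximal terms. Algorithm~\ref{algo} is the version of \cite{DLPY}. Its parameters are a penalty $\rho>0$, a damping factor $\gamma\in(0,2)$ and symmetric matrices $P_i\succeq0$. Throughout, $\|z\|_M^2=z^TMz$.

\begin{algorithm}[ht]
\caption{Jacobi-Proximal ADMM}\label{algo}
\begin{algorithmic}[1]
\State Choose $x_1^0,\dots,x_N^0$ and $\lambda^0$.
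\For{$k=0,1,\dots$}
\State Compute all blocks simultaneously, and then the multiplier:
\begin{align}
x_i^{k+1}&=\arg\min_{x_i}\bigg\{f_i(x_i)+\frac{\rho}{2}\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-c-\frac{\lambda^k}{\rho}\Big\|^2+\frac12\|x_i-x_i^k\|_{P_i}^2\bigg\},\label{eq-x}\\
\lambda^{k+1}&=\lambda^k-\gamma\rho\Big(\sum_{i=1}^NA_ix_i^{k+1}-c\Big).\label{eq-lambda}
\end{align}
\EndFor
\end{algorithmic}
\end{algorithm}

For convex costs, an $o(1/k)$ rate is obtained in \cite{DLPY}. For smooth and strongly convex costs, the theorem of Choi and Choi \cite[Theorem 2.6]{CC} gives an explicit quadratic function of the error that contracts by an explicit factor at every step. We reprove this theorem by a shorter route.

\subsection{Related works}
To our knowledge, the only earlier proof is that of \cite{CC}. It begins with the descent inequality of \cite[Lemma 2.1]{DLPY}, whose remainder is a quadratic form in $x^{k+1}-x^k$ and $\lambda^{k+1}-\lambda^k$. The multiplier error is then bounded by two primal errors and the increment $x^{k+1}-x^k$, much as in the two-block analysis of Deng and Yin \cite{DY}. The two estimates are combined, and a further lemma shows that the modified remainder is nonnegative.

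We use several known ideas. The weighted distance $V_k$ below and the Cauchy--Schwarz step with weights $\xi_i$ come from \cite{DLPY}. Treating all blocks as one proximal augmented Lagrangian step is the viewpoint of He, Ma and Yuan \cite{HMY}. The closest model for our argument is Alghunaim and Sayed \cite[Theorem 1]{AS}, who square the two error recursions of a primal-dual method with explicit gradient steps. That squaring an implicit step produces a residual at the new point goes back to the proximal point method \cite{R}. For primal-dual instances in other metrics, see \cite[Lemma 3]{LY} and \cite[Lemma 3.2]{SCMR}.

When $\gamma=1$ and $P_i=\tau I-\rho A_i^TA_i$, Algorithm~\ref{algo} is the Chambolle--Pock method, whose linear convergence in this setting is known; see Fercoq \cite[Proposition 6]{F}. Our proof invokes none of these results.

\subsection{Contribution}
We measure the decrease of $V_k$ by the residual $\nabla f(x^{k+1})-A^T\lambda^{k+1}$ instead of by the increments. The resulting inequality, Lemma~\ref{lem-key}, comes from the scalar fact
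\begin{equation}\label{eq-scalar}
(1-t)^2+\gamma t=1-t(2-\gamma-t)\le1\qquad\text{for }0\le t\le2-\gamma .
\end{equation}
The residual and the primal error control the multiplier error directly. Thus there is no increment $x^{k+1}-x^k$ to estimate and no remainder whose sign must be checked. This replaces the chain formed by Lemmas 3.3, 3.4, 3.7 and Proposition 3.5 of \cite{CC}.

A linear rate follows from Lemma~\ref{lem-key} at once (Remark~\ref{rem-rate}). The rest of the proof matches the particular constants of \cite{CC}.

\subsection{Organization}
Section~\ref{sec-2} contains the hypotheses and the theorem, Section~\ref{sec-3} the proof, and Section~\ref{sec-4} a brief conclusion.

\section{Statement of the main result}\label{sec-2}
Write $x=[x_1;\dots;x_N]$, $f(x)=\sum_if_i(x_i)$ and $A=[A_1\ \cdots\ A_N]$. Vectors carry the Euclidean norm and matrices the operator norm. Our hypotheses are those of \cite{CC}, including the normalization of $\alpha$.

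\begin{ass}\label{ass-1}
Each $f_i:\mathbb{R}^{n_i}\to\mathbb{R}$ has an $L_i$-Lipschitz gradient, and there is $\alpha>0$ such that
\[
f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\alpha\|y-x\|^2\qquad\text{for all } i \text{ and all } x,y\in\mathbb{R}^{n_i}.
\]
\end{ass}

\begin{ass}\label{ass-2}
The pair $(x^*,\lambda^*)$ is a KKT point of \eqref{eq-problem}, that is, $\nabla f(x^*)=A^T\lambda^*$ and $Ax^*=c$.
\end{ass}

\begin{ass}\label{ass-3}
The matrix $A^T$ has full column rank.
\end{ass}

By Assumption~\ref{ass-3}, $AA^T=\sum_iA_iA_i^T$ is positive definite. Fix any $c_A>0$ with $c_A^2I\preceq AA^T$, and set
\[
G_i=\rho A_i^TA_i+P_i,\qquad G=\diag(G_1,\dots,G_N),\qquad L=\max_iL_i^2,\qquad D=\sum_{i=1}^N\|A_i\|^2 .
\]

\begin{thm}\label{thm-main}
Let Assumptions \ref{ass-1}--\ref{ass-3} hold, and let $\rho>0$, $0<\gamma<2$ and $0<s<\alpha/(2L)$. Suppose that there are $\xi_i>0$ with
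\begin{equation}\label{eq-xi}
G_i-8sG_i^2-\frac{\rho}{\xi_i}A_i^TA_i\succ0\quad(1\le i\le N),\qquad\sum_{i=1}^N\xi_i<2-\gamma .
\end{equation}
Put $\kappa=2(\alpha-2Ls)$, and let $\beta$ be either $\kappa$ or $2(\alpha-Ls)$. Let $\mu_s\in(0,1)$ satisfy
\begin{equation}\label{eq-mu}
G_i+4Ns\rho^2D\,A_i^TA_i\preceq\mu_s(G_i+\beta I)\quad(1\le i\le N),
\end{equation}
and define
\[
\sigma=\max\{1-2\gamma\rho sc_A^2,\ \mu_s\}\in(0,1),\qquad
\phi(x,\lambda)=\frac{1}{2\gamma\rho}\|\lambda-\lambda^*\|^2+\frac12\|x-x^*\|_{G+\kappa I}^2 .
\]
Then the iterates of Algorithm~\ref{algo} satisfy
\begin{equation}\label{eq-main}
\phi(x^{k+1},\lambda^{k+1})\le\sigma\,\phi(x^k,\lambda^k)\qquad\text{for all }k\ge0 .
\end{equation}
In particular, $\phi(x^k,\lambda^k)=O(\sigma^k)$.
\end{thm}

\begin{rem}
Theorem~\ref{thm-main} contains \cite[Theorem 2.6]{CC}. The statement and the proof in \cite{CC} differ in three details, and we cover both versions in each case.
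\begin{enumerate}
\item The statement assumes $s[\rho^2D\|A_i\|+L/N]<\alpha/(2N)$, while \cite[Lemma 3.6]{CC} has $\|A_i\|^2$. Either form implies $s<\alpha/(2L)$. The second form says that $4Ns\rho^2D\|A_i\|^2<\kappa$, so it also ensures \eqref{eq-mu} for all $\mu_s$ close to $1$.
\item The statement has $\beta=2(\alpha-Ls)$, while the proof uses $\beta=\kappa$. The former allows a smaller $\mu_s$, and so is the stronger claim.
\item In \cite[Proposition 3.5]{CC}, a term with coefficient $4Ns\rho^2D$ is moved inside a squared norm that carries a factor $\frac12$. As written, that step yields $8N$ in \eqref{eq-mu}. We obtain the stated constant $4N$.
\end{enumerate}
\end{rem}

\section{Proof of the main result}\label{sec-3}
Put $B=\rho A^TA$ and
\[
U_k=\frac{1}{\gamma\rho}\|\lambda^k-\lambda^*\|^2,\qquad V_k=U_k+\|x^k-x^*\|_G^2 .
\]
Fix $k$ and abbreviate
\[
e=x^k-x^*,\qquad e_+=x^{k+1}-x^*,\qquad u_+=\lambda^{k+1}-\lambda^*,\qquad g=\nabla f(x^{k+1})-\nabla f(x^*).
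\]
The stationarity residual of the new iterate is
\[
r=\nabla f(x^{k+1})-A^T\lambda^{k+1}=g-A^Tu_+ .
\]
Assumption~\ref{ass-1}, with the convexity inequality used in both directions, gives
\begin{equation}\label{eq-g}
\langle g,e_+\rangle\ge2\alpha\|e_+\|^2,\qquad\|g\|^2\le L\|e_+\|^2 .
\end{equation}

\begin{lem}\label{lem-key}
Let Assumptions \ref{ass-1} and \ref{ass-2} hold. If $G\succ0$ and $B\preceq(2-\gamma)G$, then
\[
V_k-V_{k+1}\ge4\alpha\|e_+\|^2+\|r\|_{G^{-1}}^2 .
\]
\end{lem}

\begin{proof}
The optimality conditions for \eqref{eq-x}, stacked over $i$, and the update \eqref{eq-lambda} read
\begin{equation}\label{eq-step}
\nabla f(x^{k+1})-A^T\lambda^k+Be+G(e_+-e)=0,\qquad\lambda^k=\lambda^{k+1}+\gamma\rho Ae_+ .
\end{equation}
Eliminating $\lambda^k$ gives $Ge_++r=(G-B)e+\gamma Be_+$. With $S=G^{-1/2}BG^{-1/2}$, this is
\[
G^{1/2}e_++G^{-1/2}r=T\begin{bmatrix}G^{1/2}e\\ \sqrt{\gamma\rho}\,Ae_+\end{bmatrix},\qquad
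T=\begin{bmatrix}I-S&\ \sqrt{\gamma\rho}\,G^{-1/2}A^T\end{bmatrix}.
\]
The eigenvalues of $S$ lie in $[0,2-\gamma]$, so $TT^T=(I-S)^2+\gamma S\preceq I$ by \eqref{eq-scalar}. Hence $\|T\|\le1$, and taking squared norms gives
\[
\|e_+\|_G^2+2\langle g,e_+\rangle-2\langle u_+,Ae_+\rangle+\|r\|_{G^{-1}}^2\le\|e\|_G^2+\gamma\rho\|Ae_+\|^2 .
\]
The second equation of \eqref{eq-step} gives $U_k-U_{k+1}=2\langle u_+,Ae_+\rangle+\gamma\rho\|Ae_+\|^2$. Substitute this and apply \eqref{eq-g}.
\end{proof}

\begin{rem}\label{rem-rate}
Together with Assumption~\ref{ass-3}, the lemma already gives a linear rate, free of $s$, $\mu_s$, $N$ and $D$. Since $A^Tu_+=g-r$, the triangle and Cauchy--Schwarz inequalities yield
\[
c_A^2\|u_+\|^2\le\big(\sqrt L\,\|e_+\|+\|r\|\big)^2\le\Big(\frac{L}{4\alpha}+\|G\|\Big)(V_k-V_{k+1}).
\]
Also $\|e_+\|_G^2\le\frac{\|G\|}{4\alpha}(V_k-V_{k+1})$. Therefore
\[
V_{k+1}\le\frac{C}{1+C}\,V_k,\qquad C=\frac{\|G\|}{4\alpha}+\frac{1}{\gamma\rho c_A^2}\Big(\frac{L}{4\alpha}+\|G\|\Big).
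\]
This remark is not used below.
\end{rem}

To reach the specific $\phi$ and $\sigma$ of Theorem~\ref{thm-main}, we first put the conditions on the parameters in matrix form. Write $\delta=1-\sigma$, so that $0<\delta\le2\gamma\rho sc_A^2$.

\begin{lem}\label{lem-par}
Under the hypotheses of Theorem~\ref{thm-main},
\[
0\prec G\preceq\frac{1}{8s}I,\qquad B\preceq(2-\gamma)G,\qquad\delta G\preceq\sigma\beta I,\qquad2\delta\gamma B\preceq\sigma\beta I .
\]
\end{lem}

\begin{proof}
By \eqref{eq-xi} we have $G_i\succ8sG_i^2$, which gives the first claim. We also have $\rho A_i^TA_i\preceq\xi_iG_i$, so
\[
\sqrt\rho\,\|Az\|\le\sum_i\sqrt{\xi_i}\,\|z_i\|_{G_i}\le\sqrt{2-\gamma}\,\|z\|_G\qquad\text{for all }z,
\]
which is the second. Since $A^TA\preceq N\diag(A_i^TA_i)$ and $\mu_s\le\sigma$, condition \eqref{eq-mu} implies $\delta G+4s\rho DB\preceq\sigma\beta I$, and the third follows. Finally, $c_A^2\le\|AA^T\|\le D$ gives $4s\rho D\ge2\delta/\gamma$. Hence
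\[
\sigma\beta I\succeq\delta\Big(\frac{1}{2-\gamma}+\frac{2}{\gamma}\Big)B\succeq2\delta\gamma B .
\]
The last step adds $\frac{1}{2-\gamma}\ge4\gamma-4$ and $\frac2\gamma\ge4-2\gamma$, which restate $(2\gamma-3)^2\ge0$ and $(\gamma-1)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The claim \eqref{eq-main} is
\begin{equation}\label{eq-goal}
V_{k+1}+\kappa\|e_+\|^2\le\sigma\big(V_k+\kappa\|e\|^2\big).
\end{equation}
Lemmas \ref{lem-key} and \ref{lem-par} give
\begin{equation}\label{eq-drop}
V_k-V_{k+1}\ge4\alpha\|e_+\|^2+8s\|r\|^2 ,
\end{equation}
and $\delta\le2\gamma\rho sc_A^2$ gives
\begin{equation}\label{eq-dual}
\delta U_{k+1}\le2s\|A^Tu_+\|^2=2s\|g-r\|^2 .
\end{equation}
Apply $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ first to $\lambda^k-\lambda^*=u_++\gamma\rho Ae_+$ and then in \eqref{eq-dual}. By \eqref{eq-g} and Lemma~\ref{lem-par},
\[
\delta U_k\le2\delta U_{k+1}+2\delta\gamma\|e_+\|_B^2\le(8Ls+\sigma\beta)\|e_+\|^2+8s\|r\|^2 .
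\]
Subtracting this from \eqref{eq-drop}, and using $4\alpha-8Ls=2\kappa$, we find
\begin{equation}\label{eq-one}
V_{k+1}+(2\kappa-\sigma\beta)\|e_+\|^2\le V_k-\delta U_k=\sigma V_k+\delta\|e\|_G^2\le\sigma\big(V_k+\beta\|e\|^2\big).
\end{equation}
This proves \eqref{eq-goal} for $\beta=\kappa$, the case addressed by the proof in \cite{CC}.

For the stronger claim, with $\beta=2(\alpha-Ls)$, we use the same two inequalities once more. Lemma~\ref{lem-par} gives
$\delta\le2s\gamma\|B\|\le2s\gamma(2-\gamma)\|G\|\le\frac14$, so $\sigma\ge\frac34$. Inserting $\|g-r\|^2\le\frac32\|g\|^2+3\|r\|^2$ in \eqref{eq-dual}, we get
\[
\delta V_{k+1}=\delta U_{k+1}+\delta\|e_+\|_G^2\le\sigma\big[(4Ls+\beta)\|e_+\|^2+8s\|r\|^2\big].
\]
Subtract this from $\sigma$ times \eqref{eq-drop}. Since $4\alpha-4Ls=2\beta$, the result is
\begin{equation}\label{eq-two}
V_{k+1}+\sigma\beta\|e_+\|^2\le\sigma V_k .
\end{equation}
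If $\beta\ge2\kappa$, then $\sigma\beta\ge\kappa$, and \eqref{eq-two} implies \eqref{eq-goal}. If $\beta<2\kappa$, the average of \eqref{eq-one} and \eqref{eq-two} is
$V_{k+1}+\kappa\|e_+\|^2\le\sigma\big(V_k+\frac\beta2\|e\|^2\big)$, which implies \eqref{eq-goal}.
\end{proof}

\section{Conclusion}\label{sec-4}
The step-size condition $\rho A^TA\preceq(2-\gamma)G$ says that the matrix $T$ describing one iteration has norm at most one. This gives a descent inequality whose gain depends only on the new iterate. The theorem of Choi and Choi follows from it with its stated constants, as does an explicit linear rate that needs no auxiliary parameters.

\end{document}
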